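# Actively Learning Transducer Cascades and Synchronous Grammars with Generic Position-Dependent Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study learners that may ask for probabilities only of sentences they have observed. We show that such queries suffice to learn nondeterministic finite-state transducers, binary synchronous context-free grammars, and cascades of these in which all stages but the last are unambiguous. Sentences must have bounded length, the weights must be generic and depend on position, and the oracle must supply polynomially many digits. For an ambiguous target the oracle reports the probability of the best derivation.

For a target that unrolls to $m$ rules, our algorithm runs in polynomial time and makes $O(m^2)$ translation mistakes and $O(m^2)$ queries on any sequence of positive examples. It never accepts a sentence outside the domain. On an unambiguous target it may abstain but is never wrong. An exponentially small random perturbation gives the required genericity. If weights do not depend on position, the problem is as hard as inverting RSA, even for five-state subsequential transducers with random weights.

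**Keywords:** active learning, probabilistic transducers, lattice reduction, semidefinite programming

## 1. Introduction

An active learner in the tradition of Angluin (1987) asks about strings that it has made up, and a real informant may be unable to judge them (Lang and Baum, 1992). Akram, de la Higuera and Eckert (2012) therefore confined the learner to probability queries about its training data. With such queries they identify probabilistic subsequential transducers in the limit, including those that compute partial functions. They ask how richer classes of transductions can be learned.

Several richer classes have been studied in other models. Weighted automata over a field are learnable from membership and equivalence queries (Beimel et al., 2000). Low-rank distributions are learnable from conditional queries (Kakade et al., 2023; Liu and Moitra, 2024). These algorithms query outside the sample. Rational functions are identifiable from characteristic samples (Boiret et al., 2012), which gives no guarantee for a presentation chosen by an adversary. Bailly et al. (2013) give identifiability results and a convex relaxation for unaligned nondeterministic transducers.

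There are also strong obstacles. Under cryptographic assumptions, nondeterministic automata and context-free grammars cannot be learned even with unrestricted membership queries (Angluin and Kharitonov, 1995). Deterministic automata remain hard when each observed prefix is annotated with its admissible next letters (Bhattamishra et al., 2025).

We show that generic weights remove these obstacles. One algorithm, which asks only about complete observed sentences, learns nondeterministic transducers with unaligned outputs, inversion transduction grammars (Wu, 1997), and cascades whose intermediate strings it never sees. It is not told which kind of target it faces. It has a polynomial mistake bound, and it is a PAC learner under every distribution on the domain. We know of no earlier polynomial guarantee of this kind for these classes with queries confined to observed data.

The result has four restrictions.

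1. Lengths are bounded, and the weight of a rule depends generically on where in the sentence pair it is used. One random drift parameter, arbitrarily close to 1, gives enough dependence on position. Section 6 shows that this assumption cannot simply be dropped.
2. Answers must be accurate to polynomially many digits.
3. For an ambiguous target, the oracle gives the probability of the best derivation rather than the sum over derivations. Only the last stage of a cascade may be ambiguous.
4. The hypothesis is a convex program that translates and scores sentences. It is not a grammar.

The algorithm rests on two observations. First, log-probabilities are sums of generic numbers, so the small integer relations among them are exactly the relations among the hidden derivations. This reveals the derivations only up to an unknown affine map, and does not identify any rule. Second, we can parse without undoing that map. Parsing is a linear program whose only inequalities say that each rule is used a nonnegative number of times. A rule indicator equals its own square, so one semidefinite constraint enforces all these inequalities in every coordinate system.

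The ingredients have a history. Akram et al. use exact probabilities to tell states apart, and Freund et al. (1997) study automata with adversarial structure and random labels. Our use of lattice reduction is close to the first step of the hidden subset sum attack of Nguyen and Stern (1999); see also Song et al. (2021). The semidefinite constraint comes from Lovász and Schrijver (1991) and from theta bodies (Gouveia et al., 2010). Cifuentes and Parrilo (2017) build such constraints from sample points. Bounding mistakes by the dimension of a span is standard (Helmbold et al., 1992). Jabbari et al. (2016) learn unknown linear programs whose solutions are visible. Our contribution is to combine these tools into a learner for which the variables, the constraints and the solutions are all hidden.

## 2. Definitions and Notations

All strings end with the marker $\sharp$, which occurs nowhere else in them, and have length at most $T$. A *cell* is a pair (position, letter). For $u=a_1\ldots a_n$ we write $C(u)=\{(i,a_i):1\le i\le n\}$. Because of the end marker,

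$$C(u')\subseteq C(u)\ \text{ implies }\ u'=u. \tag{1}$$

We write $M\succeq0$ when the symmetric matrix $M$ is positive semidefinite.

### 2.1. Chart Transducers

**Definition 2.1** A *chart transducer* has a finite ordered set of nonterminals, whose first element is $q_0$, and a finite set of rules. A rule $e$ has a nonterminal $head[e]$, a set $body[e]$ of later nonterminals, and two sets of cells $in[e]$ and $out[e]$. Every nonterminal is the head of some rule.

A *derivation* chooses a rule for $q_0$ and then, recursively, a rule for each nonterminal in the body. We require of every derivation that:

- no nonterminal occurs twice;
- the sets $in[e]$ of its rules partition $C(u)$ for some string $u$, called its *input*;
- the sets $out[e]$ of its rules partition $C(v)$ for some string $v$, called its *output*.

Empty parts are allowed in these partitions. The transducer is *unambiguous* if no two derivations have the same input.

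**Example 1** Consider a finite-state transducer in which every edge reads or writes at least one letter. Its chart has a nonterminal $(q,i,j)$ for state $q$ after $i$ input letters and $j$ output letters. Each edge gives one rule for every $(i,j)$ at which it fits, and each final state gives rules that write the end markers. We discard nonterminals that derive nothing, together with the rules that mention them. A transducer with $n$ edges and states in total gives at most $nT^2$ rules.

**Example 2** Consider a binary synchronous context-free grammar with $n$ productions, no unit productions and no production of the empty pair. The nonterminals of its chart are grammar symbols together with an input span and an output span. The rules for $q_0$ choose the two lengths and write the end markers. There are $O(nT^6)$ rules.

### 2.2. Cascades

**Definition 2.2** A *cascade* is a sequence of $r\ge1$ chart transducers, called *stages*, of which all but possibly the last are unambiguous. A derivation of the cascade consists of one derivation per stage, the output of each being the input of the next. Its input is that of the first stage and its output is that of the last. The cascade is *unambiguous* if the last stage is unambiguous too.

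Taking $r=1$ gives an arbitrary chart transducer. Long cascades are very expressive. One step of a Turing machine is a subsequential transduction of its configuration, so every polynomial-time function on strings of a given length has a cascade of polynomial size.

Let $E$ be the set of rules of all stages, and let $m\ge|E|$ be a bound known to the learner. We identify a derivation with the indicator vector $z\in\{0,1\}^E$ of its rules. Let $V$ be the set of derivations and $V_u$ the set of those with input $u$. The *domain* is $\{u:V_u\neq\emptyset\}$.

Each rule has a real log-weight $\lambda_e$. A derivation $z$ has probability $\exp s(z)$, where its *score* is

$$s(z)=\langle\lambda,z\rangle-\ln Z,\qquad Z=\sum_{z'\in V}\exp\langle\lambda,z'\rangle .$$

The same formula defines $s$ on all of $\mathbb R^E$. For a single stage in which the weights $\exp\lambda_e$ sum to one at each head, $Z=1$.

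### 2.3. Generic Weights

Put $R_0=2^{m+1}(m+1)!$ and $R=(m+2)R_0$.

**Definition 2.3** For an integer $B\ge1$, the weights are *$B$-generic* if $\|\lambda\|_1\le2^B$ and

$$|\langle\lambda,h\rangle|\ge2^{-B}$$

for every nonzero $h$ with $\|h\|_\infty\le R$ that is an integer combination of differences of derivations.

Section 6 shows that random weights are $B$-generic for a polynomial $B$. Weights that are $B$-generic remain so when $B$ is increased.

With generic weights, distinct derivations have scores at least $2^{-B}$ apart. Each $u$ in the domain therefore has a unique best derivation $z(u)$. Its output is the *translation* $t(u)$.

## 3. The Inference Algorithm

Learning proceeds in rounds. An adversary presents a string $u$ of the domain. The learner either proposes a translation and a score, or answers "?". It then receives $t(u)$. The round is a *mistake* if the answer was "?" or the translation was wrong.

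**Definition 3.1** A *score query* consists of an observed string $u$ and an integer $p$. The oracle returns a multiple of $2^{-p}$ that is within $2^{-p}$ of $s(z(u))$.

For an unambiguous target, this is the logarithm of the extended prefix language query of Akram et al. (2012) on the complete string $u$. We never query a proper prefix.

We use the constants

$$D=1+\frac{m(m+1)}2,\qquad K=2^{B+1}R,\qquad H=2^{B+1}m!,\qquad \eta=\frac{2^{-3B-2}}{m!}.$$

Every query uses the least $p$ for which

$$2^{-p}\le\min\left\{\frac1{4K},\ \frac{\eta}{4D\cdot D!}\right\}. \tag{2}$$

The learner stores examples $(u_i,v_i,\hat s_i)$ for $i=1,\ldots,k$, where $v_i=t(u_i)$ and $\hat s_i$ is the oracle's answer. Write $z_i=z(u_i)$. These derivations are unknown to the learner.

It also stores a set $J$ of indices such that the vectors $z_j-z_1$, $j\in J$, form a basis for the span of all the $z_i-z_1$. Each example has a rational vector $g_i$, consisting of a 1 followed by the coordinates of $z_i-z_1$ in this basis. The routine RELATION, given in Lemma 1, computes these coordinates from scores alone.

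The hypothesis is the convex set

$$\mathcal K=\Big\{\mu\in\mathbb R^k:\ \sum_i\mu_i=1,\quad \sum_i\mu_i\,g_ig_i^{\top}\succeq0\Big\}.$$

A point of $\mathcal K$ is a combination of stored examples. Its coefficients may be negative, which is what lets the learner generalize.

**Algorithm 1: LIFT**

*Input:* the bounds $m$ and $B$.

In each round, answer PREDICT($u$). After a mistake, call INSERT($u,t(u)$).

INSERT($u,v$):

1. Query the score $\hat s$ of $u$. If $k=0$, store the example with $g=(1)$ and return.
2. Use RELATION to decide whether $z(u)-z_1$ is in the span of the current basis.
3. If it is, let $g$ be 1 followed by its coordinates. Store the example exactly when $gg^\top$ is outside the span of the matrices $g_ig_i^\top$.
4. If it is not, append a zero to every $g_i$. Store the example with $g=(1,0,\ldots,0,1)$ and add its index to $J$.

PREDICT($u$):

1. If $k=0$, return "?". Otherwise put $d_i=|C(u_i)\setminus C(u)|$.
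2. Find a rational $\mu\in\mathcal K$ that maximizes $\sum_i\mu_i(\hat s_i-Hd_i)$ to within $\eta/2$.
3. If $\sum_i\mu_id_i>\eta$, return "?".
4. Collect the cells $c$ with $\sum_{i:\,c\in C(v_i)}\mu_i>1/2$. If they spell a string, return it with the score $\sum_i\mu_i\hat s_i$. Otherwise return "?".

The *eager* variant calls INSERT in every round.

**Example 3** Suppose the eager learner has seen seven of the eight strings of $\{a,b\}^3\sharp$. If the target makes three independent binary choices, the scores reveal that the derivations are affinely equivalent to seven corners of a cube. The alternating sum of a quadratic function over a three-dimensional cube is zero. So a signed combination of the seven examples lies in $\mathcal K$ and represents the eighth string, which the learner accepts.

If the target instead lists the seven strings by seven separate rules, their derivations are affinely independent. Then $\mathcal K$ is a simplex and the eighth string is rejected.

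## 4. Analysis of the Algorithm

Throughout this section the target is a cascade with $B$-generic weights. We use the theorem of Lenstra, Lenstra and Lovász (1982): given a basis of an integer lattice of rank $\ell$, one can find in polynomial time a nonzero lattice vector at most $2^{(\ell-1)/2}$ times as long as a shortest one.

**Lemma 1** *Let $y_1,\ldots,y_\ell$ be differences of derivations, with $y_1,\ldots,y_{\ell-1}$ linearly independent. Given the scores of these derivations to precision (2), one can decide in polynomial time whether $y_\ell$ is in the span of the others, and if so compute its coordinates.*

**Proof** Note that $\ell\le m+1$. Subtracting scores, multiplying by $K$ and rounding gives integers $a_j$ with $|a_j-K\langle\lambda,y_j\rangle|\le1$. RELATION applies lattice reduction to

$$\Big\{\Big(c,\ \sum_jc_ja_j\Big):c\in\mathbb Z^\ell\Big\}$$

and reports a dependence exactly when the vector found has length at most $R_0$.

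Suppose the $y_j$ are dependent. Their entries are in $\{-1,0,1\}$, so Cramer's rule gives a nonzero integer $c$ with $\sum_jc_jy_j=0$ and $\|c\|_\infty\le m!$. Then

$$\Big|\sum_jc_ja_j\Big|\le\|c\|_1\le(m+1)!.$$

The corresponding lattice vector has length at most $2(m+1)!$. The vector found therefore has length at most $R_0$.

Conversely, suppose the vector found has length at most $R_0$. Let $c\neq0$ be its first part and put $h=\sum_jc_jy_j$. Then $\|h\|_\infty\le\|c\|_1\le(m+1)R_0\le R$, and

$$K|\langle\lambda,h\rangle|\le\Big|\sum_jc_ja_j\Big|+\|c\|_1\le R .$$

Thus $|\langle\lambda,h\rangle|\le2^{-B-1}$, and genericity forces $h=0$. The first $\ell-1$ vectors are independent, so $c_\ell\neq0$. The coordinates are $-c_j/c_\ell$. ■

Define the *lift* of a derivation by $L(z)=(1,z)(1,z)^\top$, viewing $(1,z)$ as a column vector. Let $\mathcal S$ be the span of $L(z_1),\ldots,L(z_k)$.

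**Lemma 2** *INSERT stores $u$ exactly when $L(z(u))\notin\mathcal S$. The stored lifts are linearly independent, and $k\le D$.*

**Proof** Let $W$ be the matrix with columns $(1,z_1)$ and $(0,z_j-z_1)$ for $j\in J$. By Lemma 1 these columns are independent, and

$$(1,z_i)=Wg_i,\qquad L(z_i)=Wg_ig_i^\top W^\top. \tag{3}$$

The map $M\mapsto WMW^\top$ is injective, so step 3 tests membership in $\mathcal S$. In step 4, the first column of $L(z(u))$ is outside the span of the first columns of the stored lifts, so $L(z(u))\notin\mathcal S$.

Finally, $z_e^2=z_e$. Hence $L(z)$ is a fixed linear function of the numbers $1$, $z_e$ and $z_ez_{e'}$, where $\{e,e'\}$ ranges over pairs of distinct rules. There are at most $D$ such numbers. ■

We next describe the linear program that the learner solves without knowing it. In each stage, every derivation $x$ satisfies the *flow equations*

$$\sum_{e:\,head[e]=q}x_e=[q=q_0]+\sum_{e:\,q\in body[e]}x_e\qquad\text{for all nonterminals }q. \tag{4}$$

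For consecutive stages with rule sets $E'$ and $E''$, it also satisfies the *link equations*

$$\sum_{e\in E':\,c\in out[e]}x_e=\sum_{e\in E'':\,c\in in[e]}x_e\qquad\text{for all cells }c. \tag{5}$$

Let $\mathcal P$ be the set of all $x\ge0$ that satisfy (4) and (5). For a string $u$, put

$$d_u(x)=\sum_{e\text{ in the first stage}}|in[e]\setminus C(u)|\;x_e .$$

In particular, $d_u(z_i)$ is the number $d_i$ computed by PREDICT. Part (a) of the next lemma is the polyhedral description of dynamic programming due to Martin, Rardin and Campbell (1990).

**Lemma 3**

*(a) The restriction of any $x\in\mathcal P$ to a stage is a convex combination of derivations of that stage. In particular, $\mathcal P$ is a polytope contained in $[0,1]^E$.*

*(b) For every string $u$ and every vertex $y$ of $\mathcal P$, either $y\in V_u$ or $d_u(y)\ge1/m!$.*

**Proof** (a) Let $x(q)$ be the common value of the two sides of (4). Generate a random derivation of the stage by expanding $q$ with rule $e$ with probability $x_e/x(q)$, and arbitrarily if $x(q)=0$. By induction along the order of the nonterminals, (4) shows that $q$ occurs $x(q)$ times in expectation, and hence that $e$ occurs $x_e$ times in expectation.

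(b) The coefficients of (4) and (5) are in $\{-1,0,1\}$ and their constant terms are integers. By Cramer's rule, the coordinates of a vertex have a common denominator of at most $m!$. The coefficients of $d_u$ are nonnegative integers. So $d_u(y)$ is either zero or at least $1/m!$.

Suppose it is zero. By (a) and (1), the first stage of $y$ is a convex combination of derivations with input $u$. If this stage is not the last, it is unambiguous, so the combination is a single derivation, with some output $u'$. By (5), the second stage of $y$ gives no weight to input cells outside $C(u')$. It is therefore a convex combination of derivations with input $u'$.

Continuing through the stages shows that $y$ is a convex combination of members of $V_u$. These lie in $\mathcal P$ and $y$ is a vertex, so $y\in V_u$. ■

The following lemma connects the hypothesis to this polytope.

**Lemma 4**

*(a) If $\mu\in\mathcal K$, then $\sum_i\mu_iz_i\in\mathcal P$ and $\|\mu\|_\infty\le D!$.*

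*(b) If $z\in V$ and $L(z)\in\mathcal S$, then $z=\sum_i\mu_iz_i$ for some $\mu\in\mathcal K$.*

**Proof** (a) Put $x=\sum_i\mu_iz_i$. Since $\sum_i\mu_i=1$, the vector $x$ satisfies (4) and (5). By (3),

$$M=\sum_i\mu_iL(z_i)=W\Big(\sum_i\mu_ig_ig_i^\top\Big)W^\top\succeq0 .$$

For each rule $e$, it follows that

$$x_e=\sum_i\mu_iz_{i,e}=\sum_i\mu_iz_{i,e}^2=M_{ee}\ge0 .$$

Hence $x\in\mathcal P$.

By Lemma 3(a), the diagonal entries of $M$ lie in $[0,1]$. As $M\succeq0$, all its entries lie in $[-1,1]$. The matrices $L(z_i)$ are independent and have entries in $\{0,1\}$. Some $k$ entries of $M$ therefore determine $\mu$ through a nonsingular system with coefficients in $\{0,1\}$. Cramer's rule gives $|\mu_i|\le k!\le D!$.

(b) Write $L(z)=\sum_i\mu_iL(z_i)$. The first column gives $\sum_i\mu_i=1$ and $\sum_i\mu_iz_i=z$. If $W^+$ is a left inverse of $W$, then

$$\sum_i\mu_ig_ig_i^\top=W^+L(z)(W^+)^\top\succeq0 .$$

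So $\mu\in\mathcal K$. ■

Call an answer *correct* if it consists of $t(u)$ and a number within $2^{-B}$ of $s(z(u))$.

**Lemma 5** *At every point of the run, and for every string $u$:*

*(a) if $u$ is outside the domain, PREDICT returns "?";*

*(b) if the target is unambiguous, every answer other than "?" is correct;*

*(c) if $u$ is in the domain and $L(z(u))\in\mathcal S$, the answer is correct.*

**Proof** We may assume $k\ge1$. Let $\mu$ be the point found in step 2. By Lemma 4(a), $\sum_i\mu_iz_i$ is the mean of a random vertex $Y$ of $\mathcal P$. In particular,

$$\sum_i\mu_id_i=\mathbb E\,d_u(Y).$$

By (2) and Lemma 4(a), every $\nu\in\mathcal K$ satisfies

$$\Big|\sum_i\nu_i\hat s_i-s\Big(\sum_i\nu_iz_i\Big)\Big|\le\eta/4. \tag{6}$$

We first show that step 4, if reached, gives a correct answer whenever $u$ is in the domain and

$$\Pr[Y\neq z(u)]\le2^{-2B-2}. \tag{7}$$

For a cell $c$, let $\chi_c(x)$ be the sum of $x_e$ over the rules of the last stage with $c\in out[e]$. By Lemma 3(a), $\chi_c$ takes values in $[0,1]$ on $\mathcal P$. Step 4 compares $\mathbb E\chi_c(Y)$ with $1/2$. Under (7), this mean is within $1/4$ of $\chi_c(z(u))$, so the cells collected are exactly $C(t(u))$. Also, $s$ varies by at most $2^B$ on $[0,1]^E$. The error in the returned score is therefore at most $2^B\cdot2^{-2B-2}+\eta/4\le2^{-B}$.

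For (a) and (b), suppose step 4 is reached. Then $\mathbb E\,d_u(Y)\le\eta$, and Lemma 3(b) gives

$$\Pr[Y\notin V_u]\le m!\,\eta=2^{-3B-2}.$$

So $V_u$ is nonempty, which proves (a). For an unambiguous target $V_u=\{z(u)\}$, so (7) holds, which proves (b).

For (c), put $F=s-Hd_u$ and $\Delta(y)=F(z(u))-F(y)$. We claim that every vertex $y\neq z(u)$ satisfies

$$\Delta(y)\ge\max\{2^{-B},\,d_u(y)\}. \tag{8}$$

If $y\in V_u$, then $d_u(y)=0$ and the claim follows from genericity. Otherwise $Hd_u(y)\ge2^{B+1}$ by Lemma 3(b), so

$$\Delta(y)\ge Hd_u(y)-2^B\ge Hd_u(y)/2 ,$$

which also gives (8).

By Lemma 4(b) and (6), some point of $\mathcal K$ has objective value at least $F(z(u))-\eta/4$. The point $\mu$ is optimal to within $\eta/2$. Applying (6) to $\mu$ gives $\mathbb EF(Y)\ge F(z(u))-\eta$, that is, $\mathbb E\Delta(Y)\le\eta$.

By (8), $\mathbb E\,d_u(Y)\le\eta$, so step 4 is reached. By (8) again, $\Pr[Y\neq z(u)]\le2^B\eta$, so (7) holds. ■

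**Theorem 6** *Let the target be a cascade with at most $m$ rules and $B$-generic weights. Given $m$, $B$ and score queries, LIFT has the following properties on every sequence of positive examples.*

1. *It makes at most $D=1+m(m+1)/2$ mistakes and at most $D$ queries. Every query is about a complete observed string.*
2. *No hypothesis translates a string outside the domain.*
3. *If the target is unambiguous, every answer other than "?" is correct, in both translation and score.*

*The eager variant makes one query per round, has properties 2 and 3, and gives a correct answer in all but at most $D$ rounds.*

**Proof** By Lemma 5(c), a round without a correct answer has $L(z(u))\notin\mathcal S$. By Lemma 2, calling INSERT in such a round stores a new example, and this can happen at most $D$ times. This proves property 1 and the bound for the eager variant. Properties 2 and 3 are Lemma 5(a) and (b). ■

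**Corollary 7** *Under the assumptions of Theorem 6, run the eager variant on*

$$N\ge\frac{2D+8\ln(1/\delta)}{\varepsilon}$$

*independent examples from any distribution on the domain. With probability at least $1-\delta$, its final hypothesis is correct on a set of inputs of probability at least $1-\varepsilon$.*

**Proof** Call $\Pr_u[L(z(u))\notin\mathcal S]$ the uncovered mass. It never increases. Call a round successful if it stores an example or begins with uncovered mass at most $\varepsilon$. Given the past, each round is successful with probability at least $\varepsilon$.

If the final uncovered mass exceeds $\varepsilon$, at most $D\le N\varepsilon/2$ rounds were successful. By the Chernoff bound, this has probability at most $e^{-N\varepsilon/8}\le\delta$. Lemma 5(c) completes the proof. ■

Ignoring outputs, Corollary 7 learns the bounded-length part of the language of any nondeterministic automaton or context-free grammar. It does so with one-sided error, from positive examples and their best-derivation scores under generic position-dependent weights.

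## 5. Complexity Analysis

We use the following consequence of the ellipsoid method (Grötschel, Lovász and Schrijver, 1988, Section 4.3). Suppose a compact convex set contains a given ball, is contained in another given ball, and has a polynomial-time membership test for rational points. Given a rational linear objective and $\zeta>0$, one can find a rational point within distance $\zeta$ of the set whose value is at most $\zeta$ below that of any point lying $\zeta$-deep in the set. The time is polynomial in the encoding length of the data and in $\log(1/\zeta)$.

**Theorem 8** *Under the assumptions of Theorem 6, each round takes time polynomial in $m$, $B$, $T$ and the logarithm of the alphabet size. Each query asks for $p=O(B+m^2\log m)$ binary digits after the point.*

**Proof** The bound on $p$ follows from (2). There are at most $2^m$ derivations, so each score has absolute value at most $2^B+m$. By the proof of Lemma 1, the entries of each $g_i$ are ratios of integers of absolute value at most $R_0$. At most $D$ examples are stored, so the memory has polynomial size. INSERT performs one lattice reduction and one rank computation.

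It remains to implement step 2 of PREDICT. For $k=1$ the set $\mathcal K$ is a point. Otherwise, use the coordinates $\mu_1,\ldots,\mu_{k-1}$. The set $\mathcal K$ contains every probability vector, and hence the ball of radius $\rho=1/k^2$ around $a=(1/k,\ldots,1/k)$. By Lemma 4(a), it lies in the ball of radius $D\cdot D!$ around the origin. Membership is decided by testing a rational matrix for semidefiniteness, which takes polynomial time.

Apply the ellipsoid method with $\zeta<\rho$, and put $\kappa=\zeta/\rho$. The map $\mu\mapsto(1-\kappa)\mu+\kappa a$ sends every point within distance $\zeta$ of $\mathcal K$ into $\mathcal K$. It also sends every point of $\mathcal K$ to a point that is $\zeta$-deep.

Applying this map to the point returned therefore gives a rational point of $\mathcal K$. Its value is within $\zeta\,2^{\mathrm{poly}(m,B,\log T)}$ of the optimum. Taking $\log(1/\zeta)$ polynomially large makes this error at most $\eta/2$. ■

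## 6. The Role of Genericity

### 6.1. Random Weights

We give two ways to draw generic weights. In both, the structure of the cascade is arbitrary and $\Phi\ge1$.

In the *local model*, each nonterminal independently draws a probability vector $(\theta_e)$ for its rules. The density of this vector, relative to the uniform distribution on the simplex, is at most $\Phi$. We put $\lambda_e=\ln\theta_e$.

For example, an adversary may choose the vectors, after which each is mixed with a uniformly random one at rate $\sigma$. This adds no rules and gives $\log\Phi\le m\log(1/\sigma)$.

In the *drift model*, the rules are partitioned into classes, such as the copies of one edge in Example 1. Rules in the same class have distinct exponents $n_e\in\{0,\ldots,m\}$. In Example 1, with $m=nT^2$, one may take $n_e=i+Tj$. Each class $A$ draws a base weight $\beta_A\in[-\Phi,\Phi]$, and one drift parameter $\tau\in[0,1]$ is drawn. These variables are independent and have densities at most $\Phi$. We put

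$$\lambda_e=\beta_A\,\tau^{n_e}\qquad\text{for }e\in A.$$

An ordinary transducer corresponds to $\tau=1$. The model allows $\tau$ to be uniform on $[1-1/\Phi,1]$.

**Proposition 9** *With probability at least $1-\delta$, the weights are $B$-generic for some $B=O(m^2\log m+\log(\Phi/\delta))$ in the local model, and for some $B=O(m^3\log m+m\log(\Phi/\delta))$ in the drift model. In each case $B$ depends only on $m$, $\Phi$ and $\delta$.*

**Proof** Definition 2.3 concerns at most $(2R+1)^m=2^{O(m^2\log m)}$ vectors $h$. We bound the failure probability for one of them and take a union bound.

*Local model.* Choose a stage on which $h$ is nonzero, and in it the earliest nonterminal $q$ that is the head of a rule in the support of $h$. The vector $h$ satisfies (4) without the constant term. Its entries on the rules with head $q$ therefore sum to zero, so two of these rules have $h_e\ge1$ and $h_{e'}\le-1$.

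Fix the weights at all other nonterminals. At the cost of a factor $\Phi$, assume that the vector at $q$ is uniform. Given its remaining coordinates, $\xi=\theta_e/(\theta_e+\theta_{e'})$ is uniform on $(0,1)$, and

$$\langle\lambda,h\rangle=\text{const}+h_e\ln\xi+h_{e'}\ln(1-\xi).$$

The derivative in $\xi$ is at least $1/\xi+1/(1-\xi)\ge4$. Hence

$$\Pr\big[\,|\langle\lambda,h\rangle|<2^{-B}\big]\le\Phi\,2^{-B-1}.$$

Moreover, all $\theta_e$ are at least $2^{-B}$, except with probability at most $\Phi m^22^{-B}$. In that case $\|\lambda\|_1\le mB\le2^B$, provided $B\ge\max\{m,4\}$.

*Drift model.* We have $\langle\lambda,h\rangle=\sum_A\beta_AP_A(\tau)$, where $P_A(X)=\sum_{e\in A}h_eX^{n_e}$. Some $P_A$ is a nonzero integer polynomial of degree at most $m$.

Put $\gamma=2^{-B/(m+1)}$. Except with probability at most $2m\Phi\gamma$, the number $\tau$ is at distance at least $\gamma$ from every complex root of $P_A$. Then $|P_A(\tau)|\ge\gamma^m$. Given such a $\tau$ and the other base weights,

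$$\Pr\big[\,|\langle\lambda,h\rangle|<2^{-B}\big]\le2\Phi\,2^{-B}\gamma^{-m}=2\Phi\gamma .$$

The failure probability for $h$ is thus at most $2(m+1)\Phi\gamma$. Finally, $\|\lambda\|_1\le m\Phi\le2^B$. ■

The running time of LIFT is therefore polynomial in $\log\Phi$. Exponentially small perturbations suffice.

### 6.2. Weights That Do Not Depend on Position

We now show that random weights are not enough when each edge has the same weight at every position. We use two published results.

Barrington (1989) showed that every Boolean formula $f$ has a permutation branching program of width five and polynomial length $\ell$. This is a list of variable indices $j_i$ and permutations $\pi_{i,0},\pi_{i,1}$ of $\mathbb Z_5$, such that applying $\pi_{1,x_{j_1}},\ldots,\pi_{\ell,x_{j_\ell}}$ in order maps $q$ to $q+f(x)$. By inserting identity instructions, we may assume that $\ell$ and the indices $j_i$ depend only on the number of variables and a bound on the size of $f$.

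Kearns and Valiant (1994) showed that a polynomial-time PAC learner for Boolean formulae, with any polynomial-time evaluable hypotheses, gives a probabilistic polynomial-time algorithm for inverting RSA.

**Theorem 10** *Consider five-state subsequential transducers, with the alphabet size part of the input, in which each state independently draws its edge probabilities uniformly from the simplex. Suppose their translations can be PAC learned in polynomial time, under every distribution on the domain, from positive examples and score queries. Then RSA can be inverted in probabilistic polynomial time.*

**Proof** Given a program for a formula $f$, define a transducer with states $\mathbb Z_5$ and initial state 0. Its letters are the pairs $(i,b)$, five letters $c_1,\ldots,c_5$, and $\sharp$. The letter $(i,b)$ acts by $\pi_{i,b}$, each $c_j$ adds 1 to the state, and $\sharp$ ends the run. The edge that reads $c_1$ outputs the name of the state it leaves. All other edges output nothing, apart from the end marker. Let $\theta(q,a)$ be the probability of the letter $a$ at state $q$.

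For an assignment $x$, put

$$w=(1,x_{j_1})\cdots(\ell,x_{j_\ell}),\qquad u(x)=w\,c_1\,w\,c_2\,w\,c_3\,w\,c_4\,w\,c_5\,\sharp .$$

Write $b=f(x)$. The translation of $u(x)$ is $b\,\sharp$.

The $j$-th copy of $w$ starts in state $(j-1)(1+b)$. For either value of $b$, these five states are distinct modulo 5. The letters act by permutations, so each letter of $w$ is read exactly once in each state. The run ends in state 0. Therefore

$$\Pr(u(x))=\theta(0,\sharp)\ \prod_{j=1}^5\theta\big((j-1)(1+b)+b,\ c_j\big)\ \prod_{i=1}^{\ell}\ \prod_{q\in\mathbb Z_5}\theta\big(q,(i,x_{j_i})\big).$$

This expression depends only on $x$, $b$ and $\theta$. It does not involve the unknown permutations.

A learner for formulae can therefore draw $\theta$ itself, to whatever precision is needed. It turns each labelled example $(x,f(x))$ into a translation example and answers every score query about it. A hypothesis that translates $u(x)$ correctly predicts $f(x)$. The theorem of Kearns and Valiant now applies. ■

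With random drift, these same transducers fall under Theorem 6. Theorem 10 uses queries on complete strings only, and an example distribution different from the transducer's own. It makes no claim about prefix queries, or about examples drawn from the target itself.

## 7. Conclusion

For bounded lengths and generic position-dependent weights, high-precision queries about observed sentences suffice to learn nondeterministic transducers, synchronous grammars and cascades. The learner needs $O(m^2)$ queries whatever the order of presentation. It learns partial functions without negative data and never translates outside their domain.

Three questions remain open. The first is whether ambiguous targets can be learned from total sentence probabilities, rather than those of best derivations. The second is whether weights may be independent of position when the examples come from the target's own distribution. The third is whether a grammar can be extracted efficiently from the convex hypothesis.
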